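# RECOVERY OF THE PRIOR FROM ITS BAYES ESTIMATE: CASE OF RETRACTED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For distributions retracted to $[\theta,\theta+1)$ we ask whether a Bayes rule with small regret must come from nearly the right prior. Let the true prior have no gap of length one in its support. If the support is bounded, the regret dominates a constant times the cube of the Lévy distance, among priors on the same interval. On the whole line distinct priors can have the same Bayes estimate, even when they have positive densities. Uniqueness returns under a monotone tail condition, or if one tail is below $\exp(-\lambda^{|x|})$ with $\lambda>5$. It can fail with both tails below $\exp(-\lambda^{|x|})$ for some $\lambda>1$.

## 1. Introduction.

Let $f$ be measurable with $m^{-1}\le f\le1$, and put $q(\theta)=1/\int_\theta^{\theta+1}f$. Given $\theta$, the observation $X$ has density $q(\theta)f(x)$ on $[\theta,\theta+1)$. Constant $f$ gives the uniform distribution. Under squared error loss the Bayes estimate against a prior $G$ is

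$$\phi_G(x)=\int_{(x-1,x]}\theta q\,dG\Big/\int_{(x-1,x]}q\,dG ,$$

taken to be $x$ if the denominator vanishes. Playing Bayes against $H$ when the prior is $G$ incurs the regret

$$D(H,G)=R(\phi_H,G)-R(G)=E(\phi_H(X)-\phi_G(X))^2 .$$

A bootstrap estimate in the empirical Bayes problem plays Bayes against an estimate $\hat G_n$ of $G$. Fox (1970) constructed a Lévy consistent $\hat G_n$ in the uniform case, and Nogami (1982) extended the construction to retracted distributions. Under assumptions on $G$, Nogami (1983, Theorem 1.1) bounded the regret of any bootstrap estimate by $P[L(G,\hat G_n)>\varepsilon]+c_0\varepsilon^2$, where $L$ is the Lévy distance. Here we ask for the converse. *Must a good bootstrap estimate have learned the prior? In particular, does $\phi_G$ determine $G$?*

Let $c$ and $d$ be the ends of the support of $G$, possibly infinite. Call $G$ *connected* if $G((x-1,x))>0$ for $c<x<d+1$. Call $G$ *determined* if it is the only prior $H$ carried by $[c,d]$ with $D(H,G)=0$. Connectedness is necessary for this, since the two sides of a unit gap can be reweighted freely. For connected $G$ we prove the following.

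1. If $c$ or $d$ is finite, $G$ is determined. If both are finite, $L(G,H)^3\le K\,D(H,G)$ for all $H$ on $[c,d]$, with $K=K(G,f)$. The exponent 3 cannot in general be lowered.
2. On the whole line $G$ need not be determined. Two lattice priors with the same Bayes estimate can be at Lévy distance arbitrarily near 1. Undetermined priors with positive continuous densities are dense among all priors.
3. The tail scale that separates these behaviours is doubly exponential. One tail below $\exp(-\lambda^{|x|})$ with $\lambda>5$ makes $G$ determined. For some $\lambda>1$ there are undetermined atomic priors with both tails below $\exp(-\lambda^{|x|})$. We do not identify the critical $\lambda$.
4. If $q\,dG$ has a monotone density in one tail, however heavy, $G$ is determined.

For normal errors the posterior mean gives the logarithmic derivative of the marginal density (Robbins (1956)), and so determines the prior. Work on regret there mostly bounds it from above by a distance, as in Chen and Wu (2026). The results closest to ours are characterization theorems. Gupta and Wesołowski (1997) study the identification of uniform scale mixtures by posterior means. Ruiz and Navarro (1996) recover a distribution from $E(\theta\mid x\le\theta\le y)$ when this is known for all pairs $(x,y)$. Our problem is to do so from the single line $y=x+1$, and we know of no earlier treatment of it. Two devices are borrowed from unique continuation for differential equations. One is the iteration of a Hölder inequality. The other is the transfer of a solution to ever faster decaying modes (Pliś (1963), Meshkov (1991)).

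Section 2 reduces the question to a linear equation, and Section 3 treats bounded support. Sections 4 and 5 contain the uniqueness theorems for the line, and Sections 6 and 7 the counterexamples. Throughout, $C$ denotes a constant which may change from line to line.

## 2. A Linear Equation for Priors with the Same Bayes Estimate.

Let $G$ be connected and $S=(c,d+1)$. Let $\mu$ and $\nu$ be $q\,dG$ and $q\,dH$, normalized to be probabilities. Since $1\le q\le m$, every finite nonzero measure arises in this way up to a factor, and the masses of sets change by a factor of at most $m$.

We call $(x-1,x]$ the *window* at $x$. For a measure $\xi$, let $F_\xi$ be its distribution function, let $p_\xi(x)$ be its mass in the window, and put

$$N_\xi(x)=\int_{(x-1,x]}(x-\theta)(\theta-x+1)\,d\xi(\theta).$$

On $S$ the function $\phi=\phi_G$ is the mean of $\mu$ in the window, and is nondecreasing. Put $a(x)=x-\phi(x)$ and $b=1-a$. Each of $a,b,p_\mu$ is at least $N_\mu$, which is continuous and positive on $S$. Hence all three are bounded away from zero on compact subsets of $S$.

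For locally integrable $U$ define

$$\mathcal TU(x)=a(x)U(x)+b(x)U(x-1)-\int_{x-1}^xU,\qquad x\in S .$$

Integration by parts gives

$$\mathcal TF_\xi(x)=\int_{(x-1,x]}(\theta-\phi(x))\,d\xi(\theta),\qquad\text{so}\qquad \mathcal TF_\nu=p_\nu(\phi_H-\phi_G).\tag{2.1}$$

Call $U$ a *solution* if $\mathcal TU=0$ a.e. on $S$. Constants and $F_\mu$ are solutions, and so is $F_\nu$ if $D(H,G)=0$. For $\xi=h\mu$ the equation says that $\theta$ and $h(\theta)$ are uncorrelated under $\mu$ in each window. This problem is invariant under the reflection $\theta\mapsto-\theta$.

**Lemma 2.1.** *A solution which is a.e. constant on $(x_0-1,x_0)$ for some $x_0\in S$ is a.e. constant on $(c-1,d+1)$.*

*Proof.* Take the constant to be zero, and let $(x_0-1,x_1)$ be maximal with $U=0$ a.e. Suppose $x_1<d+1$. Just to the right of $x_1$, the function $Y(x)=\int_{x_1}^xU$ satisfies $aY'=Y$ and $Y(x_1)=0$. As $1/a$ is bounded there, $Y=0$, which contradicts maximality. The argument to the left is the same with $b$ in place of $a$. ∎

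In particular, if $F_\nu$ is a solution and $S=\mathbb R$, then $\nu$ charges every open unit interval.

**Lemma 2.2.** *If $c>-\infty$, a solution vanishing on $(-\infty,c)$ is a.e. a multiple of $F_\mu$ on $(-\infty,d+1)$.*

*Proof.* On $(c,c+1)$ both $\int_c^xU$ and $\int_c^xF_\mu>0$ satisfy $aY'=Y$, so they are proportional. Thus some $U-\kappa F_\mu$ vanishes a.e. on $(-\infty,c+1)$, and Lemma 2.1 applies. ∎

We record a differentiated form of the equation for later use. Suppose that on a half-line $\mu$ has a density $g$, locally bounded away from $0$ and $\infty$. For windows in this half-line $\phi$ is locally Lipschitz, and $\mathcal TF_\xi=0$ gives

$$a(x)\,\xi(dx)+b(x)\,\xi(dx-1)=\phi'(x)p_\xi(x)\,dx .\tag{2.2}$$

If $\xi\ge0$, it follows that $\xi=h\mu$ there with $h$ locally bounded. Whenever $\xi=h\mu$, put

$$\rho=p_\xi/p_\mu,\qquad u_x(t)=(h(t)-\rho(x))g(t)\quad(x-1\le t\le x).$$

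Subtracting $\rho$ times (2.2) for $\mu$ from (2.2) for $\xi$, we obtain

$$a(x)u_x(x)=-b(x)u_x(x-1),\qquad \rho'(x)=-\frac{u_x(x-1)}{a(x)p_\mu(x)} .\tag{2.3}$$

Lemma 2.2 and reflection give our first result.

**Theorem 2.1.** *A connected prior whose support is bounded on at least one side is determined.*

## 3. A Lower Bound for $R(\phi_H,G)-R(G)$.

In this section $-\infty<c<d<\infty$. The coefficient $a$ degenerates at one end of $S$ and $b$ at the other. The point of the next lemma is that each coset of $\mathbb Z$ stays away from one of the two ends.

**Lemma 3.1.** *There is a constant $C$ such that $\int U^2\le C\int_S(\mathcal TU)^2p_\mu$ for all $U\in L^2$ vanishing outside $[c,d]$.*

*Proof.* Write $\mathcal T=\mathcal T_0-\mathcal T_1$ with $\mathcal T_1U=\int_{x-1}^xU$, and regard these as operators from $L^2[c,d]$ to $L^2(S,p_\mu dx)$. The operator $\mathcal T_1$ is compact. The operator $\mathcal T$ is injective by Lemma 2.2, because $U=0$ and $F_\mu=1$ on $(d,d+1)$.

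We show that $\mathcal T_0$ is bounded below. Let $2\delta$ be the least positive number congruent to $d-c$ modulo 1. Let $t_0<\dots<t_k$ be the points of a coset of $\mathbb Z$ in $[c,d]$. For almost every coset meeting $[c,d]$,

$$(t_0-c)+(d-t_k)=d-c-k\ge2\delta .$$

If $t_0\ge c+\delta$, solve for $U(t_0),\dots,U(t_k)$ successively from the values of $\mathcal T_0U$ at $t_0,\dots,t_k$, dividing by $a$. Otherwise $t_k\le d-\delta$, and we solve in the reverse order from the values at $t_k+1,\dots,t_0+1$, dividing by $b$. In both cases only points of $[c+\delta,d+1-\delta]$ are used, and there $a,b,p_\mu$ are bounded below. Squaring and integrating over cosets gives $\|U\|\le C\|\mathcal T_0U\|$.

The usual compactness argument finishes the proof. Suppose $\|U_n\|=1$ and $\mathcal TU_n\to0$. Along a subsequence $\mathcal T_1U_n$ converges, hence so do $\mathcal T_0U_n$ and $U_n$. The limit contradicts injectivity. ∎

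**Theorem 3.1.** *Let $G$ be connected, with $-\infty<c<d<\infty$. There is $K=K(G,f)$ such that for every prior $H$ on $[c,d]$*

$$L(G,H)^3\le\int(F_H-F_G)^2\le K\,D(H,G).$$

*If $G$ has a density bounded away from $0$ and $\infty$ on some interval, then $L^3$ cannot be replaced by $L^s$ with $s<3$, whatever the constant.*

*Proof.* If $L(G,H)>\varepsilon$, then $|F_H-F_G|>\varepsilon$ on an interval of length $\varepsilon$. This gives the first inequality.

The density of $X$ is at least $p_\mu/m$, and $p_\nu\le1$. So (2.1) and Lemma 3.1 give $\|U\|_2^2\le C\,D(H,G)$ for $U=F_\nu-F_\mu$. Since $|(1/q)'|\le1$, integration by parts gives

$$\Big|\int_{(-\infty,y]}q^{-1}d(\nu-\mu)\Big|\le|U(y)|+\|U\|_1 .$$

Now $F_G(y)=\int_{(-\infty,y]}q^{-1}d\mu\big/\int q^{-1}d\mu$, and likewise for $H$, with denominators at least $1/m$. Hence $\|F_H-F_G\|_2\le C\|U\|_2$.

For the last assertion, fix $t$ inside the given interval, and form $\nu$ by moving the $\mu$-mass of $(t,t+\varepsilon]$ to $t$. Then $H$ has an atom of order $\varepsilon$ at a point near which $F_G$ is Lipschitz, so $L(G,H)\ge\varepsilon/C$. On the other hand $\|U\|_2^2\le C\varepsilon^3$, and $\mathcal TU$ is supported in $[t,t+1+\varepsilon]$, where $p_\nu$ is bounded below for small $\varepsilon$. By (2.1), $D(H,G)\le C\varepsilon^3$. ∎

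Thus if $\hat G_n$ is computed from the past observations and carried by $[c,d]$, the regret of its bootstrap estimate is at least $E\,L(G,\hat G_n)^3/K$. Also $D(\cdot,G)$ is continuous at $G$, by dominated convergence. So such a bootstrap estimate is asymptotically optimal if and only if $\hat G_n$ is Lévy consistent.

## 4. Uniqueness under a Doubly Exponential Tail.

Let $S=\mathbb R$ and $D(H,G)=0$. We measure the failure of proportionality in the window at $x$ by

$$\omega(x)=\inf_{\kappa,k\in\mathbb R}\int_{x-1}^x|F_\mu-\kappa F_\nu-k|\ \le\ \mu([x-1,x])\le1 .$$

The main step is to propagate smallness of $\omega$ to the left, with constants that do not depend on $G$.

**Lemma 4.1.** *For $0<\sigma<\tau<1$ there is $C=C(\sigma,\tau)$ such that for all $x$*

$$\min\{\omega(x-\sigma),\,\omega(x-\tau)\}\le C\,\omega(x)^{1/5}.$$

*Proof.* Translate so that $x=1$. On $[-\tau,0]$ put

$$\beta(t)=b(t+1),\qquad Y(t)=\exp\int_t^0\frac{ds}{\beta(s)},\qquad J=Y(-\tau).$$

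We shall prove the two bounds

$$\omega(1-\sigma)\le CJ^2\omega(1),\qquad \omega(1-\tau)\le CJ^{-1/2}.\tag{4.1}$$

They suffice, because $\min\{J^2\omega,J^{-1/2}\}\le\omega^{1/5}$.

*The first bound.* Since $\phi$ is nondecreasing, $\beta(s)\le\beta(t)+t-s$ for $s<t$. Integrating the reciprocal over $[-\tau,t]$ gives $J\ge1+(t+\tau)/\beta(t)$. Hence $1/\beta\le J/(\tau-\sigma)$ on $[-\sigma,0]$.

Let $U=F_\mu-\kappa F_\nu-k$ and $\eta=\int_0^1|U|$. The equation at $t+1$ reads

$$\beta(t)U(t)=\int_t^0U+e(t),\qquad e(t)=\int_0^{t+1}U-a(t+1)U(t+1).$$

Here $\int_{-\sigma}^0|e|\le2\eta$. Gronwall's inequality for $\int_t^0|U|$ yields

$$\int_{-\sigma}^0|U|\le J\int_{-\sigma}^0\frac{|e|}{\beta}\le\frac{2J^2\eta}{\tau-\sigma}.$$

Taking the infimum over $\kappa,k$ gives the first bound.

*The second bound.* Put $M=J^{1/2}$. As $\omega\le1$, we may assume $M(1-\tau)\ge2$. Choose $t_1\in(-\tau,0)$ with $Y(t_1)=M$. For $\xi=\mu$ or $\nu$ let

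$$I_y(t)=\int_{(t,y]}(\theta-t)\,d\xi,\qquad\text{so that}\qquad -I_y'(t)=\xi((t,y]).$$

Under either measure, $\theta-t$ has mean $\beta(t)$ on $(t,t+1]$. Truncation from above lowers a mean, so $I_y\le-\beta I_y'$ when $t<y\le t+1$. Thus $I_y/Y$ is nonincreasing in that range.

Write $I=I_{1-\tau}$, $\bar\xi(t)=\xi((t,1-\tau])$ and $z_\xi=\xi((1-\tau,t_1+1])$. Monotonicity with $y=t_1+1$ gives

$$I(t_1)+z_\xi\ge I_{t_1+1}(t_1)\ge M\,I_{t_1+1}(0)\ge M(1-\tau)z_\xi .$$

Therefore

$$z_\xi\le C\,I(t_1)/M .\tag{4.2}$$

Also $I(t_1)>0$, since $\xi$ charges $(t_1,t_1+1)$.

For $-\tau\le t\le t_1$, the equation at $t+1$ gives $|I-\beta\bar\xi|\le z_\xi$. Hence $|(I/Y)'|\le z_\xi/(\beta Y)=z_\xi(1/Y)'$. Integrating from $t$ to $t_1$ gives $|I(t)-I(t_1)Y(t)/M|\le z_\xi Y(t)/M$. As $Y(t)\ge M$, we conclude that

$$\Big|\bar\xi(t)-\frac{I(t_1)Y(t)}{M\beta(t)}\Big|\le\frac{2z_\xi Y(t)}{M\beta(t)} .\tag{4.3}$$

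Let $i_\mu,i_\nu$ be the two values of $I(t_1)$, and put $\kappa=i_\mu/i_\nu$. The main terms in (4.3) cancel in $\bar\mu-\kappa\bar\nu$. Since $\int_{-\tau}^{t_1}Y/\beta\le M^2$, (4.2) gives

$$\int_{-\tau}^{t_1}|\bar\mu-\kappa\bar\nu|\le2M(z_\mu+\kappa z_\nu)\le Ci_\mu .$$

Moreover $\int_{t_1}^{1-\tau}(\bar\mu+\kappa\bar\nu)=2i_\mu$. Thus $\omega(1-\tau)\le Ci_\mu$. Finally, monotonicity with $y=1-\tau$ and the bound $I(-\tau)\le1$ for $\mu$ give $i_\mu\le M/J=J^{-1/2}$. ∎

**Theorem 4.1.** *Let $G$ be connected. Suppose that for some $\lambda>5$*

$$G([x-1,x])\le\exp(-\lambda^{|x|})$$

*for all $x$ in an unbounded set. Then $G$ is determined.*

*Proof.* By Theorem 2.1 we may assume $S=\mathbb R$. Reflecting, and lowering $\lambda$ slightly, we may assume $\omega(x_n)\le\exp(-\lambda^{x_n})$ with $x_n\to+\infty$. Choose $\sigma<\tau<1$ with $5^{1/\sigma}<\lambda$.

Starting from $x_n$, at most $x_n/\sigma+1$ applications of Lemma 4.1 lead to a point $y_n\in(-1,0]$ with

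$$\omega(y_n)\le C\exp\big(-\lambda^{x_n}5^{-x_n/\sigma-1}\big)\to0 .$$

Let $y$ be a limit point of $y_n$. On each compact subinterval of $(y-1,y)$, the function $F_\mu$ lies in the $L^1$ closure of the span of $F_\nu$ and $1$, and hence in that span. The coefficients do not depend on the subinterval once it is so large that $F_\nu$ is not a.e. constant on it. So some $F_\mu-\kappa F_\nu$ is a.e. constant on $(y-1,y)$. Lemma 2.1 gives $\mu=\nu$, that is, $G=H$. ∎

## 5. Uniqueness under a Monotone Tail.

Let $S=\mathbb R$ and $D(H,G)=0$. Suppose that $\mu$ has a bounded nonincreasing density $g$ on $[-1,\infty)$. Then $g>0$, and by (2.2) we have $\nu=h\mu$ there. For $x\ge0$ consider

$$V(x)=\int_{x-1}^x(h-\rho(x))^2g,\qquad \Gamma(x)=\frac{1-2b(x)}{a(x)b(x)} .$$

As $g$ is nonincreasing, $b\le1/2$ and $\Gamma\ge0$. Lemma 5.1 shows that $V$ is nondecreasing, and Lemmas 5.2 and 5.3 show that it tends to zero.

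**Lemma 5.1.** *$V$ is nondecreasing, and $h(x-1)\le2\rho(x)$ a.e.*

*Proof.* The integrals $\int_{x-1}^{\phi}(\phi-\theta)g$ and $\int_\phi^x(\theta-\phi)g$ are equal. The first is at most $b^2g(x-1)/2$ and the second is at least $a^2g(x)/2$. Thus

$$a^2g(x)\le b^2g(x-1).\tag{5.1}$$

Differentiating $V$ and using (2.3), we get

$$V'=\frac{u_x(x)^2}{g(x)}-\frac{u_x(x-1)^2}{g(x-1)}=a^2u_x(x)^2\Big(\frac1{a^2g(x)}-\frac1{b^2g(x-1)}\Big)\ge0 .$$

Since $h\ge0$, we have $u_x(x)\ge-\rho g(x)$. By (2.3) and (5.1),

$$h(x-1)-\rho\le\rho\,\frac{a\,g(x)}{b\,g(x-1)}\le\rho\sqrt{g(x)/g(x-1)}\le\rho .\qquad∎$$

Put $B_\xi(x)=\int_{x-1}^x(\theta-x+1)\,d\xi$. For $\xi=\mu,\nu$ this equals $b\,p_\xi$.

**Lemma 5.2.** *$V(x+1)\le C\,B_\mu(x)^{-1}\exp\big(-2\int_0^x\Gamma\big)$.*

*Proof.* We have $N_\nu'=-(1-2b)p_\nu$, and $N_\nu\le ab\,p_\nu$ by Jensen's inequality. Hence $N_\nu$ is nonincreasing and

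$$N_\nu(x)\le N_\nu(0)\exp\Big(-\int_0^x\Gamma\Big).\tag{5.2}$$

Since $\nu([y-\frac34,y-\frac14])\le\frac{16}3N_\nu(y)$, using $y=x$ and $y=x+\frac12$ gives $\nu([x-\frac34,x])\le11N_\nu(x)$. It follows that $N_\nu\le B_\nu\le CN_\nu$.

Next, $\rho=B_\nu/B_\mu$, and $B_\xi'$ equals the density of $\xi$ at $x$ minus $B_\xi/b$. So $(\log\rho)'\le hg/B_\nu$. For $x\le y\le x+\frac12$ this gives

$$\log\frac{\rho(y)}{\rho(x)}\le\frac{\nu([x,y])}{N_\nu(y)}\le11 .$$

Together with Lemma 5.1, this shows that $h\le C\rho(x)$ a.e. on $[x,x+1]$. Since $g(x)\le2B_\mu(x)$,

$$V(x+1)\le\int_x^{x+1}h^2g\le C\rho(x)^2B_\mu(x)=C\frac{B_\nu(x)^2}{B_\mu(x)}\le C\frac{N_\nu(x)^2}{B_\mu(x)} .$$

Now apply (5.2). ∎

**Lemma 5.3.** *$B_\mu(x)\ge C^{-1}\exp\big(-\frac95\int_0^x\Gamma\big)$.*

*Proof.* Let $\psi(t)=t\min\{1,2(1-t)\}$ and $P(x)=\int_{x-1}^x\psi(\theta-x+1)\,d\mu$. Then $P\le B_\mu$, so it suffices to show $-P'/P\le\frac95\Gamma$.

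Let $t=\theta-x+1$, with $\theta$ drawn from $\mu$ in the window. As $\psi(0)=\psi(1)=0$, we have $-P'/P=E\psi'(t)/E\psi(t)$. The density of $t$ is nonincreasing. By Khinchine's representation, $t$ is therefore uniform on $(0,Y)$ given some random $Y\in(0,1]$. Put

$$y=EY=2b,\qquad z=1-y,\qquad s=E\min\{Y,1-Y\}\le\min\{y,z\}.$$

Then $\Gamma=4z/(y(1+z))$ and $E\psi'(t)=E[\psi(Y)/Y]=z+s$.

The function $Y^{-1}\int_0^Y\psi$ equals $Y/2$ on $[0,\frac12]$. On $[\frac12,1]$ it equals the concave function $Y-\frac23Y^2-\frac1{24Y}$, whose end values are $\frac14$ and $\frac7{24}$. It is thus at least $(7Y+5\min\{Y,1-Y\})/24$, and $E\psi(t)\ge(7y+5s)/24$.

It remains to check that

$$10y(1+z)(z+s)\le3z(7y+5s).$$

This is linear in $s$, so only the endpoints matter. At $s=0$ it follows from $10(1+z)\le21$. At $s=y\le z$ it reads $10\le26z$, and here $z\ge\frac12$. At $s=z\le y$ it follows from $20z^2-6z+1>0$. ∎

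**Theorem 5.1.** *Let $G$ be connected, and suppose that $q\,dG$ has a monotone density on some half-line. Then $G$ is determined.*

*Proof.* By Theorem 2.1, reflection and translation, we may assume the setting of this section. Since $B_\mu(x)\to0$, Lemma 5.3 gives $\int_0^\infty\Gamma=\infty$. Lemmas 5.2 and 5.3 then give

$$V(x+1)\le C\exp\Big(-\frac15\int_0^x\Gamma\Big)\to0 .$$

By Lemma 5.1, $V\equiv0$. So $h$ is constant on a window, and Lemma 2.1 gives $\nu=\mu$. ∎

In the uniform case every unimodal prior is therefore determined. Since $|(\log q)'|\le m$, normal priors are determined for every $f$.

## 6. Distinct Priors with the Same Bayes Estimate.

It suffices to find a finite measure $\mu$ and a bounded nonconstant $h$ which is uncorrelated with $\theta$ in every window. For a large constant $k$, the measures $\mu$ and $(h+k)\mu$ then give distinct priors with the same Bayes estimate. Our examples have sawtooth tails, which descend slowly and rise quickly.

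Let $\mu$ have mass $w_j>0$ at $j/3$ for $j\in\mathbb Z$, and put $\Delta_j=h((j+1)/3)-h(j/3)$. Every window holds three consecutive atoms. Up to a positive factor, the covariance in it is

$$w_{j-1}w_j\Delta_{j-1}+w_jw_{j+1}\Delta_j+2w_{j-1}w_{j+1}(\Delta_{j-1}+\Delta_j).$$

So the condition on $h$ is

$$\Delta_j=-\frac{2+w_j/w_{j+1}}{2+w_j/w_{j-1}}\,\Delta_{j-1}.\tag{6.1}$$

Consider the summable sequence $\tilde w_{4k+i}=(7/8)^k2^{-i}$, where $k\ge0$ and $0\le i\le3$. Its successive ratios run through $\frac12,\frac12,\frac12,7$. Along it, four steps of (6.1) multiply $\Delta_j$ by

$$(8/5)^3(5/21)=512/525<1 .$$

Hence $w_j=\tilde w_{|j|}$ already gives an example. The two priors can moreover be far apart.

**Theorem 6.1.** *For every $f$ and $\varepsilon>0$ there are priors $G,H$ with support $\frac13\mathbb Z$ such that $\phi_G\equiv\phi_H$ and $L(G,H)>1-\varepsilon$.*

*Proof.* Let $w_0,\dots,w_{4n+1}$ be $1,1,2,2,1,1,2,2,\dots,1,1$, and put $w_{-j}=w_{4n+1+j}=n^2\tilde w_{j-1}$ for $j\ge1$. Take $h(0)=0$ and $\Delta_0=-1$.

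By (6.1), $\Delta_0,\dots,\Delta_{4n}$ run periodically through $-1,\frac56,-\frac58,\frac56$, whose sum is $\frac1{24}$. Also $|\Delta_{4n+1}|\le1$ and $|\Delta_{4n+2}|\le\frac43$, after which the decay is geometric. The same holds on the left. Hence, for an absolute constant $C$:

- $|h|<C$ on $(-\infty,0]$;
- $|h-n/24|<C$ on $[4n/3,\infty)$;
- $-C<h<n/24+C$ everywhere.

The positive measures $(h+C)\mu$ and $(n/24+C-h)\mu$ have the same mean in every window. The first has mass of order $n^3$ on $[4n/3,\infty)$ and $O(n^2)$ elsewhere. The second has mass of order $n^3$ on $(-\infty,0]$ and $O(n^2)$ elsewhere. The corresponding priors are thus at Lévy distance $1-O(1/n)$. ∎

The phenomenon does not depend on atoms. Let $\mu$ have a positive $C^\infty$ density $g$. Let $u$ be any $C^\infty$ function with compact support in $(0,1)$ and $\int u=\int\theta u=0$. We extend $u$ from $[0,1]$ to the line by solving (2.2) for $\xi=u\,d\theta$ on successive unit intervals. On each of them (2.2) is a linear differential equation for a primitive of $u$.

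The extension vanishes near $0$ and $1$, so it is $C^\infty$ by induction. Also $\mathcal TF_\xi$, read as the integral in (2.1), has derivative zero and vanishes at $1$. Hence it vanishes identically. Put $h=u/g$, and let $\|u_x\|$ be the supremum norm of $u_x$ in (2.3). Two estimates will show that $h$ is bounded for suitable $g$.

**Lemma 6.1.** *If $-1\le(\log g)'\le\Lambda$ on $[x_0-1,x_0+\frac12]$, where $\Lambda\ge1$, then $\|u_x\|\le C\Lambda^2\|u_{x_0}\|$ for $x_0\le x\le x_0+\frac12$. The constant $C$ is absolute.*

*Proof.* Let $A(y)=a(y)p_\mu(y)=\int_{y-1}^y(y-\theta)g$. By (2.3),

$$\partial_yu_y(t)=u_y(y-1)\,g(t)/A(y).\tag{6.2}$$

For $y-1\le t\le y-\frac12$, the lower bound on $(\log g)'$ gives $g(t)/A(y)\le8e$. Taking $t=x-1$ in (6.2) and applying Gronwall's inequality, we get $|u_x(x-1)|\le C\|u_{x_0}\|$.

For any $t$ in the window at $y$, we have $g\ge g(t)/e$ on a subinterval of that window of length $1/(2\Lambda)$. So $g(t)/A(y)\le C\Lambda^2$, and hence $1/a\le C\Lambda^2$. By (2.3), $|u_x(x)|\le C\Lambda^2\|u_{x_0}\|$. Integrating (6.2) from $\max\{x_0,t\}$ to $x$ completes the proof. ∎

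**Lemma 6.2.** *If $(\log g)'=-1$ on $[x_0-1,x]$, where $x\ge x_0$, then $\|u_x\|\le Ce^{-\gamma(x-x_0)}\|u_{x_0}\|$. The constants $C,\gamma>0$ are absolute.*

*Proof.* Subtracting $\rho(x_0)g$, we may assume $u=u_{x_0}$ on the window at $x_0$. Here $a$ and $b$ are constants with $r=b/a<1$. Writing $\bar u(x)=\int_{x-1}^xu$, equation (2.2) becomes

$$u(x)=(1+r)\bar u(x)-r\,u(x-1).\tag{6.3}$$

Put $v(x)=\int_{x-1}^x(u-\bar u(x))^2$ and $y(x)=u(x-1)-\bar u(x)$. Then $v'=-(1-r^2)y^2$ and $\bar u'=-(1+r)y$. For $x\le s\le x+1$ we have

$$u(s-1)-\bar u(x)=y(s)-(1+r)\int_x^sy .$$

Therefore $v(x)\le9\int_x^{x+1}y^2$, and $v(x+1)\le(1-(1-r^2)/9)\,v(x)$.

The equation $\int_{x-1}^x(\theta-\phi)u=0$ gives $(\frac12-b)|\bar u|\le\sqrt v$. So $\bar u$ decays exponentially, and by (6.3) so does $u$. Finally $\|u_x\|\le C\sup_{[x-1,x]}|u|$. ∎

**Theorem 6.2.** *For every $f$, the following priors are dense among all priors in the Lévy metric: those which have a positive bounded continuous density and share their Bayes estimate with an infinite-dimensional family of priors having such densities. If $f$ is $C^\infty$, all these densities may be taken $C^\infty$.*

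*Proof.* On a right half-line let $(\log g)'$ be smooth with period $\ell+1$. Let it equal $-1$ on an interval of length $\ell$, lie in $[-1,2\ell]$ on the remaining unit interval, and have integral $-1$ over a period.

By Lemma 6.2 and four applications of Lemma 6.1, one period multiplies $\|u_x\|$ by at most $C\ell^8e^{-\gamma\ell}$. Fix $\ell$ so large that this is below $e^{-2}$. In the $n$-th period $\|u_x\|=O(e^{-2n})$, while $g$ and $ap_\mu$ are of exact order $e^{-n}$. By (2.3), $\rho$ converges and $h-\rho\to0$.

Give $g$ the mirror image of such a tail on the left. Then $g$ is integrable, and $h$ is bounded for every $u$ in an infinite-dimensional space. Thus $g+\varepsilon u$ lies between $g/2$ and $2g$ for small $\varepsilon$, and has the same window means as $g$.

On the remaining compact interval $g$ is an arbitrary smooth positive function, and the tails may carry arbitrarily little mass. So these measures approximate any given one weakly. Division by the Lipschitz function $q$ and normalization give the required priors. ∎

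## 7. Nonuniqueness with Doubly Exponential Tails.

We now show that the scale in Theorem 4.1 is the right one. We build an atomic $\mu$ and the function $h$ while sliding the window to the right. Let $\rho$ be the $\mu$-mean of $h$ in the current window. Call $u=(h-\rho)\mu$, restricted to the window, the *residual*, and let $\|u\|$ now denote its total variation. The covariance vanishes exactly when $u$ has first moment zero. Three *moves* preserve this property.

- *Insertion.* An atom of any mass enters, with $h=\rho$.
- *Deletion.* An atom $t$ with $u\{t\}=0$ leaves.
- *Shift.* An atom $t$ leaves, and an atom $t+1$ of any mass enters.

For a shift, let $w$ be the restriction of $\mu$ to $(t,t+1)$, and put $A=\int(t+1-\theta)\,dw$ and $r=A^{-1}\int(\theta-t)\,dw$. The new mean and residual are

$$\rho-\frac{u\{t\}}A,\qquad u+u\{t\}\Big(\frac wA-\delta_t-r\,\delta_{t+1}\Big).\tag{7.1}$$

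The bracket has zero mass and zero first moment. Formula (7.1) defines $h(t+1)$, and this is the only value for which the new covariance vanishes.

We shall use three facts.

(a) Suppose the positions in use are at least $\varepsilon$ apart modulo 1. Then $A\ge\varepsilon w(\mathbb R)$, and a move multiplies $\|u\|$ by at most $3/\varepsilon$.

(b) The mirror image of a sequence of moves, read from left to right, is again a sequence of moves. In particular a nonzero residual never becomes zero.

(c) With three atoms $t_1<t_2<t_3$ in the window, the residual is $W\cdot(t_3-t_2,\ t_1-t_3,\ t_2-t_1)$ for a scalar $W$. A shift replaces $W$ by $-rW$.

For three atoms, call the cyclic sequence of the three gaps modulo 1 the *type*. At most five shifts reach any prescribed point of the cycle with any prescribed masses. By (c), we can then append any sequence of moves which starts from the same type with a nonzero residual. It only has to be translated, and its $h$ changed affinely.

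We use the types

$$\mathsf P(\gamma)=\Big(\frac{1-\gamma}2,\ \gamma,\ \frac{1-\gamma}2\Big),\qquad \mathsf Q(\gamma,\varepsilon)=(\gamma,\ \varepsilon,\ 1-\gamma-\varepsilon).$$

In the second type the residual can be made to decay rapidly. Lemma 7.1 shows that this type can be reached from the first.

**Lemma 7.1.** *For $0.4\le\gamma\le0.6$ and $\varepsilon$ below an absolute constant, there is a sequence of ten moves from $\mathsf P(\gamma)$ to $\mathsf Q(\gamma,\varepsilon)$ with nonzero residual and all masses in $[1,\varepsilon^{-200}]$.*

*Proof.* Put $t_1=0$, $t_2=(1-\gamma)/2$, $t_3=(1+\gamma)/2$, $t_4=t_3+\varepsilon$ and $t_{j+4}=t_j+1$. Start from $t_1,t_2,t_3$ with $W=1$, insert $t_4$, and shift $t_1,\dots,t_8$. We shall choose the masses so that $u\{t_9\}=0$ afterwards. Deleting $t_9$ then leaves the type $\mathsf Q(\gamma,\varepsilon)$.

Give $t_j$ the mass $\varepsilon^{-20k_j}$, with $k_1=k_{12}=0$. Suppose that in a shift one atom $s$ of $w$ outweighs the others by a factor of at least $\varepsilon^{-20}$. Up to $O(\varepsilon^{18})$ in operator norm, (7.1) is then the *shift onto $s$*, which replaces $\delta_t$ by

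$$\frac{\delta_s-(s-t)\delta_{t+1}}{t+1-s}.$$

By (a), replacing all eight shifts in this way changes the final residual by $O(\varepsilon^{11})$.

First take $(k_2,\dots,k_{11})=(10,9,0,7,6,5,0,3,2,1)$. The shifts are onto $t_2,t_3,t_5,t_5,t_6,t_7,t_9,t_9$. The atoms $t_4$ and $t_8$ receive no residual, so in effect we make six shifts of type $\mathsf P(\gamma)$. By (c), $u\{t_9\}$ is positive and bounded away from zero.

Next take $(k_2,\dots,k_{11})=(2,0,1,0,2,3,0,1,0,2)$. The shifts are onto $t_2,t_4,t_6,t_7,t_7,t_7,t_9,t_{11}$. They act as follows.

- After the first shift, $u\{t_2\}$ is negative and of order one, by (c).
- The second makes $u\{t_4\}$ negative and of order one, and the third leaves it unchanged. All entries are still $O(1)$.
- Since $t_4+1-t_7=\varepsilon$, the fourth makes $u\{t_7\}$ negative and of order $1/\varepsilon$. The entries at $t_5,t_6$ remain $O(1)$.
- The fifth and sixth change entries only by $O(1)$.
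- The seventh makes $u\{t_9\}$ negative and of order $1/\varepsilon$, and the eighth leaves it unchanged.

The exact value of $u\{t_9\}$ is continuous in $(k_j)$. It therefore vanishes somewhere on the segment joining the two choices. ∎

**Lemma 7.2.** *There is an absolute constant $K$ with the following property. Let $\varepsilon$ be below an absolute constant, let $\gamma$ and $\gamma'=1-\gamma-\varepsilon$ lie in $[0.4,0.6]$, and let $\Lambda>0$. Then any window of type $\mathsf P(\gamma)$ can be continued by at most $K$ moves to one of type $\mathsf P(\gamma')$, in such a way that:*

*(i) all new masses lie in $[\Lambda,\Lambda\varepsilon^{-K}]$;*

*(ii) $\|u\|$ never exceeds $\varepsilon^{-K}$ times its initial value;*

*(iii) the final $\|u\|$ is at most $\varepsilon$ times its initial value.*

*Proof.* Formula (7.1) for the residual is unchanged when all masses are multiplied by a constant, so take $\Lambda=1$. Append the sequence of Lemma 7.1.

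Then make shifts in the type $\mathsf Q(\gamma,\varepsilon)$, with each mass $\varepsilon$ times the preceding one. After three preliminary shifts we have $r\le(s+\varepsilon)/(1-s)$, where $s$ is the gap following the departing atom. One gap is $\varepsilon$, and the other two are at most $0.6$. So by (c) each cycle of three shifts multiplies $\|u\|$ by at most $12\varepsilon\le\varepsilon^{1/2}$. Make 140 such cycles, scaling the masses so that the smallest is 1.

Finally append the mirror image of the sequence of Lemma 7.1 for $\gamma'$. The mirror image of $\mathsf Q(\gamma',\varepsilon)$ is $\mathsf Q(\gamma,\varepsilon)$, so this leads to $\mathsf P(\gamma')$.

Apart from the cycles there are at most 33 moves, each costing at most $3/\varepsilon\le\varepsilon^{-2}$. The total factor is at most $\varepsilon^{70-66}$, which proves (iii). Assertions (i) and (ii) follow from the construction and (a). ∎

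**Theorem 7.1.** *There is an absolute constant $\lambda>1$ such that, for every $f$, there are distinct connected atomic priors $G,H$ with $\phi_G\equiv\phi_H$ and*

$$G(|\theta|>x)+H(|\theta|>x)\le\exp(-\lambda^x)\qquad\text{for all large }x .$$

*Proof.* Put $\eta=1/(4K+4)$ and define

$$s_n=s_0^{(1+\eta)^n},\qquad\varepsilon_n=s_n^\eta,\qquad\Lambda_n=s_n^{1/2}.$$

Take $s_0$ so small that each $\varepsilon_n$ is admissible in Lemma 7.2 and $\sum\varepsilon_n\le0.1$. Start with a window of type $\mathsf P(\frac12)$, unit masses and $\|u\|=s_0$. At stage $n=0,1,\dots$ apply Lemma 7.2 with $\varepsilon_n$ and $\Lambda_n$. The parameter $\gamma$ stays in $[0.4,0.6]$, since each stage increases $|\gamma-\frac12|$ by at most $\varepsilon_n$. As $s_{n+1}=\varepsilon_ns_n$, stage $n$ starts with $\|u\|\le s_n$.

During stage $n$ every mass in the window is at least $\Lambda_n$. By (7.1) and (a), both $|h-\rho|$ and the change of $\rho$ in one move are at most

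$$s_n\varepsilon_n^{-K-1}/\Lambda_n=s_n^{1/4}.$$

These bounds are summable, so $h$ is bounded. The new masses are at most $\Lambda_n\varepsilon_n^{-K}\le s_n^{1/4}$.

Each stage advances the window by at least 1 and at most $K$. Hence

$$\mu((Kn+C,\infty))\le K\sum_{j\ge n}s_j^{1/4}.$$

Make the mirror construction to the left of the initial window. All gaps between atoms are less than 1, and $h$ is bounded and nonconstant. The priors corresponding to $\mu$ and $(h+k)\mu$, for a large constant $k$, have the stated properties for any $\lambda$ with $1<\lambda<(1+\eta)^{1/K}$. ∎

## REFERENCES

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Fox, R. (1970). Estimating the empiric distribution function of certain parameter sequences. *Ann. Math. Statist.* 41, 1845–1852.

Gupta, A. K. and Wesołowski, J. (1997). Uniform mixtures via posterior means. *Ann. Inst. Statist. Math.* 49, 171–180.

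Meshkov, V. Z. (1991). On the possible rate of decay at infinity of solutions of second order partial differential equations. *Mat. Sb.* 182, 364–383.

Nogami, Y. (1982). A rate of convergence for the set compound estimation in a family of certain retracted distributions. *Ann. Inst. Statist. Math.* 34, 241–257.

Nogami, Y. (1983). Rate $O((n^{-1}\log n)^{1/2})$ of risk convergence in the empirical Bayes bootstrap estimation: case of retracted distributions. *RIMS Kôkyûroku* 507, 117–134.

Pliś, A. (1963). On non-uniqueness in Cauchy problem for an elliptic second order differential equation. *Bull. Acad. Polon. Sci.* 11, 95–100.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1, 157–163.

Ruiz, J. M. and Navarro, J. (1996). Characterizations based on conditional expectations of the doubled truncated distribution. *Ann. Inst. Statist. Math.* 48, 563–572.
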